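\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Three harmonic bands are necessary and sufficient for the orientation-pooled recognition of volumetric patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ILPO layer correlates a volume with all rotations of a filter and then pools over the rotations. It discards information twice: the filter contains only the first $L$ bands of spherical harmonics, and the pooling forgets the orientation. We determine when such layers can nevertheless recognize arbitrary patterns. In the continuous model, with hard or soft pooling and any number of channels, the threshold is $L=3$, however fine the angular detail of the data. For any given inputs, one layer with harmonics of degrees $0$, $1$ and $2$ tells all non-congruent patches apart outside a set of positions of measure zero. After global average pooling, an ILPO network therefore separates the same inputs as the most general local invariant model with the same receptive field. At a prescribed position, $D$ layers of radius $\rho$ recognize all patterns of radius $(D-1)\rho$, and no finite band limit improves this radius. For $L\le 2$ these statements fail at every depth, because the network confuses left- and right-handed helices. The main tool is a rigidity theorem: for a countable family of smooth functions on $\R^3$ that is closed under the Laplacian, the derivatives of order at most two determine all the others almost everywhere.
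\end{abstract}

\section{Introduction}

Patterns in volumetric data, such as medical scans and molecular densities, appear in arbitrary orientations. An equivariant network deals with this by storing orientations in its feature maps. A locally invariant network removes the orientation after every convolution and works with ordinary scalar maps. ILPO-Net \citep{ilpo} is of the second kind. It expands each filter in spherical harmonics of degree less than $L$, computes the response to all rotations of the filter, and keeps a hard or a soft maximum.

Its authors report good accuracy from very small models, and the filters they display have $L=3$. They also caution that invariance may cost expressiveness. There is reason to expect a large cost. A filter with $L=3$ has nine angular components on each sphere and is orthogonal to all finer angular detail. Equivariant networks can build higher degrees from tensor products of their features, but an ILPO network passes only scalars to the next layer.

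This paper asks how many bands an orientation-pooled network needs in order to recognize \emph{every} pattern. One might expect the number to grow with the complexity of the pattern. We show that it is three. The detail that is invisible from one position appears in the low harmonics at the neighboring positions, and the orientations removed by pooling are not needed to put these views together. Two bands are not enough, and no additional depth makes up for the missing one.

\section{Related Work}

Group convolutions \citep{cohen} and steerable convolutions \citep{weiler} keep orientations in their feature maps, as does the equivariant successor of ILPO-Net \citep{equilopo}. Scalar feature maps are used by \citet{andrearczyk}, who pool over orientations, and by \citet{sangalli}, who express second derivatives in a moving frame. In 2D, \citet{karella} construct invariants that retain a given finite set of moments up to rotation when a reference moment is nonzero. Their experiments suggest that relative orientations can be recovered from invariant feature maps. Hard pooling is an instance of the max filtering of \citet{cahill}, which separates the orbits of a finite-dimensional representation. These separation results concern the coefficients that the filters measure. Our question concerns the coefficients that they do not measure.

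The universality theorems of \citet{yarotsky} for planar images and of \citet{dymmaron} for point clouds let the order of the features grow without bound. The strongest quantitative result we know is due to \citet{hordan}. They show that a harmonic degree quadratic in the number of points makes Tensor Field Networks and MACE complete. They also show that for local MACE of bounded depth and correlation order the degree must grow at least linearly with the size of a neighborhood. Complete models of low degree exist if all points may exchange messages \citep{dym2026}. For local invariant models there are counterexamples \citep{pozdnyakov,joshi,domina} and guarantees for generic configurations \citep{sverdlov}. We obtain a constant degree for local models and all inputs. This does not contradict the lower bounds for point clouds, where features are computed only at the points of the cloud. A volumetric network computes them everywhere.

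Our proof builds on Cartan's equivalence method \citep{fels} and on the prolongation of a space of tensors \citep{bryant}. The description of an object by the set of values of its differential invariants was brought to computer vision by \citet{calabi}, and the reading of filter responses as derivatives goes back to \citet{koenderink}. The general theory requires invariants of one order beyond the order at which their rank stabilizes. For a typical Laplace eigenfunction on $\R^3$ this means third derivatives, that is, $L=4$. It also requires regularity assumptions \citep[see][]{musso}. We save one order and replace the regularity assumptions by an exceptional set of measure zero.

Our contributions are the following.
\begin{enumerate}
\item With $L=3$, one layer is complete at almost every position of any given inputs. As a result, neither the band limit nor the orientation pooling loses anything after global averaging.
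\item We find the exact radius of the patterns that a network of given depth recognizes at every position.
\item We show that $L=3$ cannot be lowered at any depth.
\item We prove that the soft maximum of ILPO-Net separates orbits, so that all the results hold for both pooling operations.
\end{enumerate}

\section{Theory}

\subsection{Problem statement}

We use the continuous formulation of \citet{ilpo}. An \emph{input} is any locally integrable function $f:\R^3\to\R^d$. Let $B_\rho$ be the open ball of radius $\rho$ about the origin. A \emph{filter} of radius $\rho$ and band limit $L$ is a smooth function $g:\R^3\to\R^d$, compactly supported in $B_\rho$, of the form
\begin{equation}
g(y)=\sum_{l=0}^{L-1}\sum_{m=-l}^{l} g_l^m(|y|)\,Y_l^m(y/|y|).
\end{equation}
Its response at a position $x$ and a rotation $\Rot\in SO(3)$ is
\begin{equation}
h(x,\Rot)=\int_{\R^3} f(x+y)\cdot g(\Rot y)\,dy .
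\end{equation}
The response is pooled by one of the two operations
\begin{equation}\label{eq:pool}
\max_{\Rot}h,\qquad \softmax_{\Rot}h=\frac{\int_{SO(3)}h_+^2\,d\Rot}{\int_{SO(3)}h_+\,d\Rot},
\end{equation}
where $h_+=\max(h,0)$, $d\Rot$ is the Haar probability measure, and $0/0=0$. Both are continuous in the uniform norm; for the second, note that $0\le\softmax h\le\max h_+$. We fix either one throughout.

A \emph{layer} computes the pooled responses of finitely many filters and applies a continuous map to the resulting vector, the same map at every position. Fix radii $\rho_1,\dots,\rho_D>0$ and put
\begin{equation}
R_0=0,\qquad R_j=\rho_1+\dots+\rho_j .
\end{equation}
Let $\Net_L$ be the class of networks with $D$ layers of these radii, band limit $L$, any numbers of hidden channels, and one output channel. A network $\Phi\in\Net_L$ maps $f$ to a continuous function $\Phi f$ on $\R^3$. Multilayer perceptrons approximate continuous maps on compact sets \citep{pinkus}, so using them as the pointwise maps does not change what $\Net_L$ can separate or approximate.

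We will use two simple properties. First, networks can be run in parallel, so a continuous function of finitely many members of $\Net_L$ is again a member. Second, a layer can compute the convolution $k*f$ with a radial filter $k$, as the difference between the pooled responses to $k$ and $-k$.

The \emph{$R$-patch} of $f$ at $x$ is the function $f_x=f(x+\cdot)\in L^1(B_R;\R^d)$. Two patches are \emph{congruent} if they differ by an element of $SO(3)$, and a function of patches is \emph{invariant} if it takes equal values on congruent patches. The output $\Phi f(x)$ is a continuous invariant function of the $R_D$-patch at $x$. We ask how much of the patch the outputs determine.

\subsection{Method}

For a radial filter $k$, consider $u=k*f$. A derivative of $u$ of order $n$ is the response to a filter with harmonics of degree at most $n$. Thus a layer with $L=3$ has access to the value, the gradient and the Hessian of every such $u$. Since $\Delta k$ is radial, the family of these functions is closed under the Laplacian. The argument has four steps.
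\begin{enumerate}
\item \textbf{Undoing the pooling.} The pooled responses at a point determine all these values, gradients and Hessians up to one common rotation (Lemma~\ref{lem:pool}).
\item \textbf{Matching tangent spaces.} As the position and the orientation vary, the second-order data trace out a set with at most six parameters. By Sard's theorem, this set is almost never reached twice with different tangent spaces (Lemma~\ref{lem:sard}).
\item \textbf{Recovering higher derivatives.} The tangent space determines the third derivatives up to a harmonic cubic. A nonzero harmonic cubic needs a two-dimensional space of singular matrices inside the tangent space. We show that this would lead to a system of differential equations with no solution (Lemmas~\ref{lem:pde} and~\ref{lem:W}). Higher derivatives follow by induction (Theorem~\ref{thm:jets}).
\item \textbf{Recovering the patch.} The Taylor series of all the functions $k*f$ at one point determine the patch there, even if $f$ is discontinuous (Lemma~\ref{lem:patch}).
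\end{enumerate}

\section{Results}

The negative results are proved in Appendices~\ref{app:helix} and~\ref{app:last}, and the positive results in Appendices~\ref{app:pool}--\ref{app:proofs}.

\subsection{Recognition at almost every position}

\begin{theorem}\label{thm:ae}
Let $L\ge3$ and $D\ge1$. There is a sequence $\Phi_1,\Phi_2,\ldots\in\Net_L$ with the following property. For every finite or countable collection of inputs there is a Lebesgue null set $Z\subset\R^3$ such that, for all $f,f'$ in the collection and all $x,x'\notin Z$,
\[
\Phi_jf(x)=\Phi_jf'(x')\ \text{ for all } j
\quad\Longleftrightarrow\quad
\text{the $R_D$-patches $f_x$ and $f'_{x'}$ are congruent.}
\]
\end{theorem}

The inputs are not assumed to be generic. They may be symmetric, periodic or chosen by an adversary, and $f=f'$ is allowed. The conclusion holds for \emph{all} pairs of positions outside $Z$, which is much stronger than a statement about almost all pairs.

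The exceptional set must depend on the inputs. For $D=1$, we can change the harmonics of degree at least $L$ of a patch without changing any output at its center. The theorem says that such coincidences cannot be arranged on a set of centers of positive volume.

\subsection{Global average pooling}

A classifier usually averages its last feature maps over the image domain. Let $\lambda$ be a positive measure on $\R^3$ with a bounded, compactly supported density, for example the volume on that domain.

\begin{theorem}\label{thm:global}
Let $L\ge3$ and $D\ge1$. For any two inputs $f,f'$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\int\Phi f\,d\lambda=\int\Phi f'\,d\lambda$ for every $\Phi\in\Net_L$.
\item[(ii)] $\int F(f_x)\,d\lambda(x)=\int F(f'_x)\,d\lambda(x)$ for every bounded Borel invariant function $F$ of $R_D$-patches.
\end{enumerate}
If the supports of $f$ and $f'$ have diameter less than $R_D$ and the density of $\lambda$ is positive on a neighborhood of both, then (i) implies that $f$ and $f'$ differ by a proper rigid motion.
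\end{theorem}

No inputs are excluded here. A scalar output map of any $SE(3)$-equivariant network with receptive radius $R_D$ is an invariant function of the patch, whatever its depth, band limit and hidden representations. If the average of such a map separates two volumes, then so does the average of an ILPO network with $L=3$.

\subsection{Recognition at a prescribed position}

To remove the exceptional set we need one more layer, which can be radial and arbitrarily small.

\begin{theorem}\label{thm:radius}
\begin{enumerate}
\item[(a)] Let $L\ge3$ and $D\ge2$. If $\Phi f(0)=\Phi f'(0)$ for all $\Phi\in\Net_L$, then the $R_{D-1}$-patches of $f$ and $f'$ at $0$ are congruent. Moreover, on any compact set of $R_D$-patches, every continuous invariant function of the central $R_{D-1}$-patch is a uniform limit of outputs of networks in $\Net_L$.
\item[(b)] Let $L\ge1$, $D\ge1$ and $R>R_{D-1}$. There are smooth compactly supported inputs $f,f'$ such that $\Phi f(0)=\Phi f'(0)$ for all $\Phi\in\Net_L$, while their $R$-patches at $0$ are not congruent.
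\end{enumerate}
\end{theorem}

Thus two layers are both needed and sufficient for universal local recognition. With equal radii $\rho$, the recognition radius is exactly $(D-1)\rho$ for every finite $L\ge3$.

\subsection{Helical patterns}

Call an input \emph{helical} if it is invariant under a one-parameter group of screw motions with nonzero pitch. The density of an ideal infinite helix is an example.

\begin{theorem}\label{thm:helix}
Let $L\le2$, let the depth and the radii be arbitrary, and let $\sigma\in O(3)$ be a reflection. For every helical input $f$ and every $\Phi\in\Net_L$,
\[
\Phi(f\circ\sigma)=(\Phi f)\circ\sigma .
\]
On the other hand, the helical mirror images $f^\pm(x)=x_1\cos x_3\pm x_2\sin x_3$ have no congruent patches, at any positions and of any radius.
\end{theorem}

For $L\le 2$, the pair $f^\pm$ violates Theorem~\ref{thm:ae} at the positions $x$ and $\sigma x$, where $\sigma$ changes the sign of $x_2$. It violates Theorem~\ref{thm:radius}(a) for every positive radius. It also violates the equivalence in Theorem~\ref{thm:global} for every nonzero $\sigma$-invariant $\lambda$: take for $F$ the indicator of the compact set of rotated patches $f^+_x$ with $x\in\operatorname{supp}\lambda$.

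\section{Discussion and Conclusion}

The three settings above have the same threshold. With two bands, an orientation-pooled network cannot see the handedness of a helix, a basic motif of molecular data. With three bands, its averaged outputs retain all local invariant information, and further bands do not enlarge its recognition radius. The value $L=3$ used by \citet{ilpo} is therefore the smallest one for which the continuous model recognizes arbitrary patterns.

The results concern exact pooling, continuous space, arbitrary radial profiles and an unrestricted number of channels. They give no bound on the number of channels and no estimate of stability under noise, so higher bands may still make a network smaller or easier to train. The proofs use small shifts of the filter and do not apply to a fixed voxel grid. We leave open a quantitative version that would relate the voxel size to the angular detail that can be recovered.

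\section*{Appendix}
\appendix

\section{Limitation of two bands}\label{app:helix}

\begin{proof}[Proof of Theorem~\ref{thm:helix}]
A layer commutes with proper rigid motions, so it maps helical inputs to helical outputs. It is therefore enough to treat one filter. Write it as $g(y)=g_0(|y|)+\sum_{j=1}^3g_j(|y|)\,y_j$. Its response is
\[
h(x,\Rot)=(g_0*f)(x)+\sum_{j=1}^3(\Rot v_j)_j,\qquad
v_j=\int \bigl(f(x+y)\cdot g_j(|y|)\bigr)\,y\,dy,
\]
where convolutions include the sum over channels. With $k_j(y)=\int_{|y|}^\infty g_j(r)\,r\,dr$ we have $v_j=\nabla(k_j*f)(x)$. Since $k_j$ is radial, $k_j*f$ is invariant under the screw motions. Hence all three vectors $v_j$ lie in the plane orthogonal to the velocity of the screw motion at $x$, which is nonzero. Let $\sigma_x$ be the reflection in this plane.

The response of $f\circ\sigma$ at $\sigma^{-1}x$ has the same constant term, and its vectors are $\sigma^{-1}v_j=\sigma^{-1}\sigma_xv_j$. It therefore equals $h(x,\Rot\sigma^{-1}\sigma_x)$. As $\sigma^{-1}\sigma_x\in SO(3)$, the pooled values agree.

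The functions $f^\pm$ are invariant under the flows of $(\mp x_2,\pm x_1,1)$. They are analytic, so a congruence between two patches would extend to a proper rigid motion $T$ with $f^-=f^+\circ T$. Since
\[
(f^\pm)^2+|\nabla f^\pm|^2=1+x_1^2+x_2^2,
\]
the motion $T$ preserves the $x_3$-axis. On this axis $\nabla f^\pm=(\cos x_3,\pm\sin x_3,0)$. For either unit vector $e$ along the axis, $\det(e,\nabla f^\pm,\partial_e\nabla f^\pm)=\pm1$. A proper motion preserves this determinant, which is a contradiction.
\end{proof}

\section{Limitation of the last layer}\label{app:last}

We twist one of two coaxial rings. Twisted rings are also used by \citet{hordan}. Here the rings are placed so that only the last layer sees both.

\begin{proof}[Proof of Theorem~\ref{thm:radius}(b)]
It suffices to use one input channel. Fix $n\ge\max(L,2)$ and let $\varphi$ be the azimuth about the $x_3$-axis. Choose a smooth axisymmetric function $\chi\ge0$, $\chi\ne0$, with compact support in $B_R\cap\{x_3>R_{D-1}\}$ away from the axis. Put
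\begin{align*}
f(x)&=\chi(x)(2+\cos n\varphi)-\chi(-x)(2+\cos n\varphi),\\
f'(x)&=\chi(x)(2-\cos n\varphi)-\chi(-x)(2+\cos n\varphi).
\end{align*}
The positive parts of $f$ and $f'$ have the same centroid, a nonzero point of the axis. A rotation taking $f$ to $f'$ must therefore be a rotation about the axis, by some angle $\theta$. The negative parts force $n\theta\in2\pi\mathbb Z$ and the positive parts force $n\theta\in\pi+2\pi\mathbb Z$. So the patches are not congruent.

Let $T$ be the rotation by $\pi/n$ about the axis. Then $f\circ T^2=f$, while $f'=f\circ T$ on $\{x_3>-R_{D-1}\}$ and $f'=f$ on $\{x_3<R_{D-1}\}$. Let $\tilde f,\tilde f'$ be the feature maps after $D-1$ layers of any network. By locality and equivariance, $\tilde f\circ T^2=\tilde f$, while $\tilde f'=\tilde f\circ T$ on $\{x_3>0\}$ and $\tilde f'=\tilde f$ on $\{x_3<0\}$. On every circle about the axis with $x_3\neq 0$, the difference $\tilde f'-\tilde f$ thus contains only frequencies that are nonzero multiples of $n$. On the same circle, any rotated filter centered at the origin is a trigonometric polynomial of degree less than $L\le n$. The responses of the last layer at the origin therefore coincide for every rotation.
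\end{proof}

\section{Orientation pooling separates orbits}\label{app:pool}

For the hard maximum the next lemma is a basic property of max filtering \citep{cahill}. We reduce the soft maximum to that case.

\begin{lemma}\label{lem:pool}
Let $SO(3)$ act orthogonally on a finite-dimensional Euclidean space $V$, and put $h_{z,w}(\Rot)=\langle\Rot z,w\rangle$. Fix one of the operations~\eqref{eq:pool}. If $h_{z,w}$ and $h_{z',w}$ have the same pooled value for every $w\in V$, then $z'=\Rot z$ for some $\Rot$.
\end{lemma}

\begin{proof}
For the hard maximum, the choices $w=z$ and $w=z'$ give $|z|^2=\max_\Rot\langle\Rot z,z'\rangle=|z'|^2$. Hence $\min_\Rot|\Rot z-z'|=0$.

Now let $s(w)$ be the common soft maximum. We show that the hard maxima agree. Let $z_0,z_0'$ be the projections of $z,z'$ onto the fixed vectors of $V$. For a fixed vector $w$ we have $s(w)-s(-w)=\langle z_0,w\rangle=\langle z_0',w\rangle$, so $z_0=z_0'$. If $z_0\ne0$, then $s(w-tz_0)=0$ exactly when $\max h_{z,w}\le t|z_0|^2$, and likewise for $z'$. The hard maxima then agree.

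Suppose that $z_0=0$, so that all responses have mean zero. If $z=0$, then $s(z')=0$ and hence $z'=0$. We may thus assume $z,z'\ne0$. Define
\[
A_z(w)=\int (h_{z,w})_+\,d\Rot,\qquad P_z(w)=\int (h_{z,w})_+^2\,d\Rot,\qquad N_z(w)=\int h_{z,w}^2\,d\Rot .
\]
Then $A_z(-w)=A_z(w)$, and so
\begin{equation}\label{eq:APN}
P_z(w)=s(w)A_z(w),\qquad N_z(w)=\bigl(s(w)+s(-w)\bigr)A_z(w).
\end{equation}
The same holds for $z'$, which gives $N_zA_{z'}=N_{z'}A_z$.

Let $\xi$ be a standard Gaussian vector in $V$. For nonzero $y,y'$, splitting $y$ into its components along $y'$ and orthogonal to it gives
\[
\mathbb E\bigl[\langle y,\xi\rangle^2\langle y',\xi\rangle_+\bigr]=\frac{|y|^2|y'|^2+\langle y,y'\rangle^2}{\sqrt{2\pi}\,|y'|}.
\]
The numerator is positive and symmetric in $y,y'$. Let $T$ be a positive definite operator commuting with the action. Evaluate $N_zA_{z'}=N_{z'}A_z$ at $w=T\xi$ and take expectations. We obtain $\Theta/|Tz'|=\Theta/|Tz|$ with the same $\Theta>0$ on both sides, so $|Tz|=|Tz'|$.

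Write $N_z(w)-N_{z'}(w)=\langle w,Cw\rangle$ with $C$ symmetric. Then $C$ commutes with the action, and $\tr(T^2C)=|Tz|^2-|Tz'|^2=0$. Taking $T=I$ and $T^2=I+\varepsilon C$ gives $\tr C^2=0$, so $N_z=N_{z'}$. Where this form is positive, \eqref{eq:APN} gives $A_z=A_{z'}$, and where it vanishes both are zero. Hence also $P_z=P_{z'}$.

Rescale so that $|z|=|z'|=1$. Let $\mathrm{He}_n$ be the Hermite polynomials and $\eta$ a standard Gaussian variable. For unit vectors $y,v$ and a function $\phi$ of polynomial growth,
\[
\mathbb E\bigl[\phi(\langle y,\xi\rangle)\,\mathrm{He}_n(\langle v,\xi\rangle)\bigr]=\langle y,v\rangle^n\,\mathbb E[\phi(\eta)\mathrm{He}_n(\eta)].
\]
Put $a_n=\mathbb E[\eta_+\mathrm{He}_n(\eta)]$. Integration by parts gives $a_n=\mathrm{He}_{n-2}(0)/\sqrt{2\pi}$ for $n\ge2$ and $\mathbb E[\eta_+^2\mathrm{He}_{n+1}(\eta)]=2a_n$ for $n\geq 0$. In particular $a_n\ne0$ for every even $n\ge0$. Thus $A_z$ determines the even moments of $h_{z,v}$, and $P_z$ determines the odd ones. The continuous functions $h_{z,v}$ and $h_{z',v}$ therefore have the same distribution, and hence the same maximum.
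\end{proof}

\section{Second derivatives determine the Taylor series}\label{app:jets}

Let $\Sigma$ be a disjoint union of countably many copies of $\R^3$. Let $\U$ be a countable family of smooth real functions on $\Sigma$ with $\Delta\U\subset\U$. A \emph{frame} is a point $\gamma=(x,Q)$ of the manifold $M=\Sigma\times SO(3)$. For $u\in\U$ and a string $I$ of indices from $\{1,2,3\}$, put
\[
u_I(\gamma)=\partial_I\bigl[u(x+Qy)\bigr]_{y=0},\qquad J_n=(u_I)_{u\in\U,\ |I|\le n}.
\]
Thus $J_n$ is a map on $M$ with countably many smooth components. The vector field $X_i$ on $M$ that moves $x$ along the $i$th column of $Q$ satisfies $X_iu_I=u_{iI}$.

\begin{theorem}\label{thm:jets}
There is a null set $Z\subset\Sigma$ such that, for any frames $\gamma,\gamma'$ at points outside $Z$, the equality $J_2(\gamma)=J_2(\gamma')$ implies $J_n(\gamma)=J_n(\gamma')$ for all $n$.
\end{theorem}

A function is \emph{flat} at a point if its Taylor series there is zero. We write $\equiv$ for equality of Taylor series at the point under consideration. This relation is preserved by sums, products, differentiation and smooth substitutions.

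\subsection{The exceptional set}

\begin{lemma}\label{lem:sard}
Let $J$ be a map on $M$ with countably many smooth components. For almost every $\gamma$, we have $\im dJ(\gamma)\subset\im dJ(\gamma')$ for all $\gamma'$ with $J(\gamma')=J(\gamma)$.
\end{lemma}

\begin{proof}
For a finite tuple $\phi$ of components of $J$, let $P_\phi\subset M\times M$ be the set where the map $(\gamma,\gamma')\mapsto\phi(\gamma)-\phi(\gamma')$ vanishes and is a submersion. It is a smooth submanifold. By Sard's theorem, the critical values of the first projection $P_\phi\to M$ form a null set. Let $\gamma$ avoid these countably many sets, and let $J(\gamma')=J(\gamma)$.

The space $E=\im dJ(\gamma)+\im dJ(\gamma')$ is finite-dimensional, and we may assume it is nonzero. Choose coordinates that restrict to a basis of its dual, and let $\phi$ consist of the corresponding components. Then $(\gamma,\gamma')\in P_\phi$, and the tangent space there is
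\[
\{(\xi,\xi'):dJ(\gamma)\xi=dJ(\gamma')\xi'\}.
\]
Since $\gamma$ is a regular value of the projection, every $\xi$ occurs in such a pair.
\end{proof}

A smooth function is flat at almost every point of its zero set. Indeed, at a zero of finite order some partial derivative vanishes and has a nonzero differential, and such points lie on countably many hypersurfaces. Together with Lemma~\ref{lem:sard}, this shows that almost every frame $\gamma=(x,Q)$ is \emph{good} in the following sense.
\begin{enumerate}
\item[(G1)] The conclusion of Lemma~\ref{lem:sard} holds at $\gamma$ for every $J_n$.
\item[(G2)] Every wedge product of differentials of components of $J_3$ that vanishes at $\gamma$ is flat at $\gamma$.
\item[(G3)] Every polynomial with rational coefficients in the partial derivatives of members of $\U$ that vanishes at $x$ is flat at $x$.
\end{enumerate}

\subsection{An overdetermined system}

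Let $u$ be smooth near $x$, with Hessian $H$ and $p=|\nabla u|>0$. Suppose that $\nabla u$ and $\nabla p$ are independent at $x$. The \emph{adapted frame} near $x$ is the positively oriented orthonormal frame defined by
\[
\nabla u=p\,e_1,\qquad \nabla p=He_1=a\,e_1+q\,e_2,\qquad q>0 .
\]
Put $H_{ij}=e_i\cdot He_j$, so that $H_{11}=a$, $H_{12}=q$ and $H_{13}=0$. We write $e_kw$ for the derivative of a function $w$ along $e_k$. Note that $e_3u=e_3p=0$.

\begin{lemma}\label{lem:pde}
If $H_{23}\equiv0$ and $\Delta u\equiv G(u)$ at $x$ for a smooth function $G$, then $e_3H_{ij}=0$ at $x$ for all $i,j$.
\end{lemma}

\begin{proof}
Put $b=H_{22}$, $c=H_{33}$ and $\mu=b-c$. Let $\omega_{ij}^k=e_j\cdot\partial_{e_k}e_i$ and $\tau_k=\omega_{23}^k$. Differentiating $e_1=\nabla u/p$ gives
\[
(\omega_{12}^1,\omega_{12}^2,\omega_{12}^3)\equiv(q,b,0)/p,\qquad
(\omega_{13}^1,\omega_{13}^2,\omega_{13}^3)\equiv(0,0,c)/p .
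\]
The third derivatives of $u$ in the adapted frame are
\[
H_{ij;k}=e_kH_{ij}-\sum_m\bigl(\omega_{im}^kH_{mj}+\omega_{jm}^kH_{im}\bigr).
\]
Explicitly,
\begin{gather*}
H_{11;k}\equiv e_ka-2q\omega_{12}^k,\qquad
H_{12;k}\equiv e_kq+(a-b)\omega_{12}^k,\qquad
H_{22;k}\equiv e_kb+2q\omega_{12}^k,\\
H_{13;k}\equiv(a-c)\omega_{13}^k+q\tau_k,\qquad
H_{23;k}\equiv q\omega_{13}^k+\mu\tau_k .
\end{gather*}
They are symmetric in all three indices. The relations $H_{11;3}=H_{13;1}$, $H_{12;3}=H_{13;2}=H_{23;1}$ and $H_{22;3}=H_{23;2}$ give, with $t=\tau_1/q$,
\begin{equation}\label{eq:e3}
e_3a\equiv tq^2,\qquad e_3q\equiv tq\mu,\qquad e_3b\equiv t\mu^2,\qquad e_3c\equiv-t(q^2+\mu^2).
\end{equation}
The last of these follows from $a+b+c\equiv G(u)$. It remains to prove that $t(x)=0$.

The relations $H_{12;1}=H_{11;2}$ and $H_{22;1}=H_{12;2}$ give
\[
e_1q-e_2a\equiv-\frac{q(a+b)}p,\qquad e_1b-e_2q\equiv\frac{ab-b^2-2q^2}p .
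\]
Subtract $\mu$ times the first from $q$ times the second:
\begin{equation}\label{eq:star}
(q\,db-\mu\,dq)(e_1)+(\mu\,da-q\,dq)(e_2)\equiv\frac qp\bigl(ab-b^2-2q^2+\mu(a+b)\bigr).
\end{equation}

Suppose that $t(x)\ne0$. We integrate~\eqref{eq:e3} and show that the solution violates~\eqref{eq:star}. Define
\[
\psi=\arsinh(\mu/q),\qquad \alpha=q/\cosh\psi>0,\qquad \beta=a-\alpha\psi .
\]
From~\eqref{eq:e3} we get $e_3\mu\equiv t(q^2+2\mu^2)$, and then $e_3\psi\equiv tq\cosh\psi$ and $e_3\alpha\equiv e_3\beta\equiv0$. Hence $(u,p,\psi)$ are coordinates near $x$, and $e_3$ is a nonzero multiple of $\partial_\psi$. The Taylor series of $\alpha$ and $\beta$ do not involve $\psi$, so we may replace them by smooth functions of $(u,p)$ alone. Then
\begin{equation}\label{eq:solution}
q\equiv\alpha\cosh\psi,\qquad \mu\equiv\alpha\sinh\psi\cosh\psi,\qquad a\equiv\beta+\alpha\psi,\qquad b\equiv\tfrac12\bigl(G(u)-a+\mu\bigr).
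\end{equation}

Substitute these expressions into~\eqref{eq:star}. They satisfy $\partial_\psi b=\alpha\sinh^2\psi$, and the forms $q\,db-\mu\,dq$ and $\mu\,da-q\,dq$ have no $d\psi$ component. On the left we may therefore replace $e_1$ by $p\,\partial_u+a\,\partial_p$ and $e_2$ by $q\,\partial_p$. After differentiating, fix $u$ and $p$ at their values at $x$. Both sides become polynomials in $\psi$ and $e^{\pm\psi}$ with constant coefficients. They have the same Taylor series at $\psi(x)$, so they agree for all real $\psi$.

As $\psi\to+\infty$, the functions $a$, $q$, $b$, $\mu$ in~\eqref{eq:solution} and their derivatives in $u,p$ are $O(\psi)$, $O(e^\psi)$, $O(e^{2\psi})$, $O(e^{2\psi})$, respectively. So the left side is $O(\psi e^{3\psi})$. Since $b=\mu/2+O(\psi)$, the right side is
\[
\frac{q\mu^2}{4p}+O(\psi e^{3\psi})=\frac{\alpha^3}{128\,p}\,e^{5\psi}+O(\psi e^{3\psi}).
\]
This contradicts $\alpha>0$.
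\end{proof}

\subsection{Third derivatives}

Let $W=dJ_2(\ker dJ_1)$ at a frame $\gamma$. This is the space of variations of the Hessians that leave all values and gradients stationary. Its elements are families $(S^u)_{u\in\U}$ of symmetric matrices. Each $S^u$ is traceless, because $\Delta u$ is a component of $J_0$.

\begin{lemma}\label{lem:W}
At a good frame, either $\dim W\le1$, or $\dim W=2$ and some element of $W$ contains an invertible matrix.
\end{lemma}

\begin{proof}
Changing $Q$ conjugates $W$ by a rotation, so the claim depends only on $x$. We compute at $Q=I$ and use only (G3). A tangent vector is a pair $(v,\Omega)$ with $\Omega$ skew-symmetric, represented by the curve $(x+sv,e^{s\Omega})$. Write $H^u$ for the Hessian of $u$. The pair lies in $\ker dJ_1$ exactly when
\begin{equation}\label{eq:ker}
v\cdot\nabla u=0,\qquad H^uv=\Omega\nabla u\qquad\text{for all }u\in\U,
\end{equation}
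and its image in $W$ is $S^u=\partial_vH^u+H^u\Omega-\Omega H^u$.

If all gradients vanish at $x$, they are flat by (G3), and $W=0$. If two gradients are independent, then~\eqref{eq:ker} confines $v$ to a line. It also determines $\Omega$ from $v$, since a skew-symmetric $3\times3$ matrix that annihilates two independent vectors is zero. So $\dim W\le1$.

In the remaining case the gradients at $x$ span a line. Fix $u$ with $\nabla u(x)\ne0$, and put $H=H^u$ and $p=|\nabla u|$. If a smooth function $w$ satisfies $\nabla w\times\nabla u\equiv0$, then $w\equiv G_w(u)$ for a smooth $G_w$, as one sees by taking $u$ as a coordinate. By (G3) this applies to every $w\in\U$. In particular $\Delta u\equiv G(u)$ for some $G$. Moreover, $H^w\equiv G_w'(u)H+G_w''(u)\nabla u\nabla u^{T}$, so $S^w=G_w'(u(x))\,S^u$ on $W$. An element of $W$ is thus determined by $S=S^u$.

\emph{Case 1: $H\nabla u\times\nabla u=0$ at $x$.} By (G3), $p^2\equiv E(u)$ for a smooth $E$. Hence $H\nabla u\equiv\frac12E'(u)\nabla u$, and
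\[
\tr H^2=\tfrac12\Delta p^2-\nabla u\cdot\nabla\Delta u\equiv\bigl(\tfrac12E''E+\tfrac12E'G-G'E\bigr)(u).
\]
These identities hold in every frame. Differentiating them along $\ker dJ_1$ gives $S\nabla u=0$ and $\tr(HS)=0$. So $S$ belongs to the two-dimensional space of traceless symmetric forms on the plane $\nabla u^\perp$. In that space it is orthogonal to the traceless part $H^\circ$ of the restriction of $H$ to the plane. If $H^\circ(x)\ne0$, then $\dim W\le1$. Otherwise (G3), applied to the entries of $p^4H^\circ$, gives $H^\circ\equiv0$. Then $H\equiv G_1(u)I+G_2(u)\nabla u\nabla u^T$ for smooth $G_1,G_2$, and $S=0$.

\emph{Case 2: $H\nabla u\times\nabla u\ne0$ at $x$.} The adapted frame is defined. By~\eqref{eq:ker}, $v$ is orthogonal to $\nabla u$ and to $H\nabla u$, so it is a multiple of $e_3$. It determines $\Omega$ up to an infinitesimal rotation about $e_1$. Thus $\dim\ker dJ_1\le2$. The kernel contains the pair with $v=0$, $\Omega e_1=0$, $\Omega e_2=e_3$ and $\Omega e_3=-e_2$. In the adapted frame its image is
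\[
S=\begin{pmatrix}0&0&-q\\0&2H_{23}&H_{33}-H_{22}\\-q&H_{33}-H_{22}&-2H_{23}\end{pmatrix},\qquad \det S=-2q^2H_{23}.
\]
If $H_{23}(x)\ne0$, we are done. Otherwise we apply (G3) to
\[
\det(\nabla u,H\nabla u,H^2\nabla u)=p^3q^2H_{23}
\]
and obtain $H_{23}\equiv0$. By Lemma~\ref{lem:pde}, moving the adapted frame along $e_3$ leaves $u$, its gradient $(p,0,0)$ and its Hessian $(H_{ij})$ stationary at $x$. The same then holds for every $w\equiv G_w(u)$. So $\ker dJ_2\ne0$, and $\dim W\le1$.
\end{proof}

\begin{lemma}\label{lem:prolong}
At a good frame, let $C=(C^u)_{u\in\U}$ be a family of symmetric $3$-tensors such that the contraction $C(v)$ lies in $W$ for every $v\in\R^3$. Then $C=0$.
\end{lemma}

\begin{proof}
Suppose that $v\mapsto C(v)$ has rank at least two. By Lemma~\ref{lem:W}, $\dim W=2$, the map is onto $W$, and it annihilates some $\nu\ne0$. By symmetry $C^u(v)\nu=C^u(\nu)v=0$. So every matrix in every element of $W$ is singular, contrary to Lemma~\ref{lem:W}. The map therefore vanishes on a plane $\zeta^\perp$, and each $C^u$ is a multiple of $\zeta\otimes\zeta\otimes\zeta$. Since $C^u(\zeta)$ is traceless, $C^u=0$.
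\end{proof}

\subsection{Higher derivatives}

\begin{lemma}\label{lem:kernel}
At a good frame $\gamma$, $\ker dJ_n=\ker dJ_2$ for all $n\ge2$.
\end{lemma}

\begin{proof}
Choose components $\phi_1,\dots,\phi_r$ of $J_2$ whose differentials at $\gamma$ form a basis of the span of the differentials of all its components. Let $\mathcal V$ be the set of vector fields $K$ near $\gamma$ with $K\phi_1\equiv\dots\equiv K\phi_r\equiv0$. Every vector in $\ker dJ_2(\gamma)$ extends to such a field. It suffices to show that $KJ_n\equiv0$ for all $K\in\mathcal V$ and all $n$.

Suppose that $z$ is a component of $J_3$ and that $dz(\gamma)$ lies in the span of the $d\phi_i(\gamma)$. By (G2), $dz\wedge d\phi_1\wedge\dots\wedge d\phi_r\equiv0$, and contracting with $K\in\mathcal V$ gives $Kz\equiv0$. In particular $KJ_2\equiv0$.

At $\gamma$ we now have
\[
K(X_iJ_2)=[K,X_i]J_2\in\im dJ_2(\gamma).
\]
The components of this vector of order at most one are $Ku_i$ and $Ku_{ij}$, which vanish. So the vector lies in $W$. Its remaining components are $Ku_{ijk}$. Lemma~\ref{lem:prolong}, applied to $C^u_{ijk}=Ku_{ijk}(\gamma)$, shows that $dJ_3(\gamma)$ annihilates $\ker dJ_2(\gamma)$. The previous paragraph then applies to every component of $J_3$, so $KJ_3\equiv0$.

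It follows that $[K,X_i]J_2=K(X_iJ_2)-X_i(KJ_2)\equiv0$, that is, $[K,X_i]\in\mathcal V$. Finally, if all fields in $\mathcal V$ satisfy $KJ_n\equiv0$, then
\[
K(X_iJ_n)=X_i(KJ_n)+[K,X_i]J_n\equiv0 .
\]
This gives $KJ_{n+1}\equiv0$ and completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jets}]
First let $\gamma,\gamma'$ be good, and suppose that $J_n(\gamma)=J_n(\gamma')$ for some $n\ge2$. By (G1), the two images of $dJ_n$ coincide. Hence
\[
\delta_i=X_iJ_n(\gamma)-X_iJ_n(\gamma')\in\im dJ_n(\gamma),\qquad i=1,2,3.
\]
The components of $\delta_i$ of order less than $n$ vanish, and the others are differences of derivatives of order $n+1$. If $n=2$, then $\delta_i\in W$, and Lemma~\ref{lem:prolong} applied to $C^u_{ijk}=u_{ijk}(\gamma)-u_{ijk}(\gamma')$ gives $\delta_i=0$. If $n\ge3$, then $\delta_i=dJ_n(\gamma)\xi$ with $\xi\in\ker dJ_2(\gamma)$, and Lemma~\ref{lem:kernel} gives $\delta_i=0$. In both cases $J_{n+1}(\gamma)=J_{n+1}(\gamma')$. By induction the theorem holds for good frames.

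By Fubini's theorem, there is a null set $Z\subset\Sigma$ such that almost every frame at each point outside $Z$ is good. Given frames $(x,Q)$ and $(x',Q')$ with $x,x'\notin Z$, choose $\Rot$ so that $(x,Q\Rot)$ and $(x',Q'\Rot)$ are both good. This common rotation does not affect whether the values of $J_n$ are equal.
\end{proof}

\section{Proofs of the recognition theorems}\label{app:proofs}

For each $i\le D$, fix a countable set $\mathcal K_i$ of radial functions in $C_c^\infty(B_{\rho_i})$. We choose it closed under $\Delta$ and dense among all such functions for uniform convergence of all derivatives.

\begin{lemma}\label{lem:patch}
Let $w$ be a locally integrable real function. If $k_1*\dots*k_D*w$ is flat at $0$ for all $k_i\in\mathcal K_i$, then $w=0$ almost everywhere on $B_{R_D}$.
\end{lemma}

\begin{proof}
Let $D=1$. By density, the hypothesis holds for $k(y)=\kappa(|y|^2/2)$, where $\kappa$ is any smooth function with compact support in $[0,\rho_1^2/2)$. For a homogeneous harmonic polynomial $P$ of degree $l$, Hobson's formula gives
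\[
P(\partial)k(y)=\kappa^{(l)}(|y|^2/2)\,P(y).
\]
Every admissible $\kappa$ is the $l$th derivative of another one. Hence $\int w(y)\kappa(|y|^2/2)P(y)\,dy=0$ for all $\kappa$ and $P$. Every polynomial is a sum of terms $|y|^{2j}P(y)$, so all moments of the compactly supported function $w\,\kappa(|y|^2/2)$ vanish. Thus $w=0$ almost everywhere on $B_{\rho_1}$.

For $D>1$, this shows that $k_2*\dots*k_D*w$ vanishes on $B_{\rho_1}$. It is therefore flat at every point of that ball, and we apply the induction hypothesis at each of these points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
Enumerate the maps $f\mapsto k_1*\dots*k_{D-1}*f^\alpha$, where $k_i\in\mathcal K_i$ and $f^\alpha$ is a channel of $f$. For $D=1$ these are the channels themselves, and we allow repetitions. The first $n$ maps can be computed by $D-1$ layers. Denote the resulting feature map with $n$ channels by $\tilde f$.

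Let $V_n$ be the span of the filters that have one nonzero channel, equal to $\partial_Ik$ with $|I|\le2$ and $k$ among the first $n$ members of $\mathcal K_D$. This space is finite-dimensional and invariant under rotations, and its members have band limit $3$. For each $n$ and each $g$ in a countable dense subset of $V_n$, take the network that outputs the pooled response of $\tilde f$ to $g$. These networks form the sequence $(\Phi_j)$.

Given a collection of inputs, let $\Sigma$ contain one copy of $\R^3$ for each of them. Every choice of $k_1,\dots,k_D$ and $\alpha$ defines a smooth function on $\Sigma$, equal to $k_1*\dots*k_D*f^\alpha$ on the copy belonging to $f$. These functions form a countable family $\U$ closed under $\Delta$. Let $Z\subset\R^3$ be the union, over the copies, of the null sets from Theorem~\ref{thm:jets}.

Suppose that $x,x'\notin Z$ and $\Phi_jf(x)=\Phi_jf'(x')$ for all $j$. Give $V_n$ the $L^2$ inner product and the action $\Rot g=g\circ\Rot^{-1}$. Let $z\in V_n$ represent the functional $g\mapsto\int\tilde f(x+y)\cdot g(y)\,dy$, and define $z'$ likewise. The two responses to $g$ are $h_{z,g}$ and $h_{z',g}$. By continuity their pooled values agree for all $g\in V_n$. Lemma~\ref{lem:pool} gives $Q_n\in SO(3)$ with
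\[
\int\tilde f(x+Q_ny)\cdot g(y)\,dy=\int\tilde f'(x'+y)\cdot g(y)\,dy\qquad\text{for all }g\in V_n .
\]
These conditions on the rotation are closed and become stronger as $n$ grows. So a limit point $Q$ of $(Q_n)$ satisfies all of them. This says that $J_2(x,Q)=J_2(x',I)$, where $x$ and $x'$ lie in the copies of $f$ and $f'$. By Theorem~\ref{thm:jets}, all $J_n$ agree at these two frames. Radial convolutions commute with rigid motions, so Lemma~\ref{lem:patch} applies to each channel of $f(x+Q\,\cdot)-f'(x'+\cdot)$. The patches are therefore congruent. The converse follows from invariance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The map $x\mapsto f_x$ is continuous into $L^1$. A network output is a continuous invariant function of the patch, and it is bounded on the patches of $f$ and $f'$ centered in $\operatorname{supp}\lambda$. After truncating this function, we see that (ii) implies (i).

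Assume (i). Let $s(x)=(\Phi_jf(x))_j$ and $s'(x)=(\Phi_jf'(x))_j$, with $\Phi_j$ and $Z$ given by Theorem~\ref{thm:ae} for the pair $f,f'$. These are continuous maps into $\R^{\mathbb N}$. Continuous functions of finitely many $\Phi_j$ belong to $\Net_L$, so $s$ and $s'$ push $\lambda$ forward to the same Borel measure. For every compact $K\subset\R^3\setminus Z$, the set $s(K)$ is compact, and
\begin{equation}\label{eq:match}
\lambda(K)\le\lambda\bigl(s^{-1}(s(K))\bigr)=\lambda\bigl((s')^{-1}(s(K))\bigr).
\end{equation}
By Theorem~\ref{thm:ae}, for every $x'\notin Z$ in the set on the right, $f'_{x'}$ is congruent to $f_x$ for some $x\in K$.

Let $\mathcal E$ be an invariant Borel set of patches. Applying~\eqref{eq:match} to compact subsets of $\{x\notin Z:f_x\in\mathcal E\}$ and using inner regularity, we obtain
\[
\lambda\{x:f_x\in\mathcal E\}\le\lambda\{x:f'_x\in\mathcal E\}.
\]
By symmetry this is an equality. Taking for $\mathcal E$ the superlevel sets of $F$ proves (ii).

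For the last assertion we may assume $f\ne0$. Choose $\varepsilon>0$ such that both supports have diameter less than $R_D-\varepsilon$. The points at distance less than $\varepsilon$ from $\operatorname{supp}f$ have positive $\lambda$-measure. By~\eqref{eq:match}, for one of these points $x$ the patch $f_x$ is congruent to some $f'_{x'}$. Both patches are nonzero on $B_\varepsilon$, so each contains the whole support of its input. The congruence thus gives a proper rigid motion taking $f$ to $f'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}(a)]
For $0<\varepsilon<\rho_D$, let $k_\varepsilon\ge0$ be a smooth radial function with integral one and support in $B_\varepsilon$. Any network with the first $D-1$ radii can be followed by the convolution with $k_\varepsilon$. The hypothesis therefore gives condition (i) of Theorem~\ref{thm:global} for $D-1$ layers and $d\lambda=k_\varepsilon\,dx$. Hence
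\[
\int F(f_x)\,k_\varepsilon(x)\,dx=\int F(f'_x)\,k_\varepsilon(x)\,dx
\]
for every bounded continuous invariant function $F$ of $R_{D-1}$-patches. Letting $\varepsilon\to0$ gives $F(f_0)=F(f'_0)$. Take for $F$ the $L^1$ distance to the compact orbit of $f_0$, truncated at $1$. It follows that $f_0$ and $f'_0$ are congruent.

On a compact set of $R_D$-patches, the outputs of $\Net_L$ at the center form an algebra of continuous functions containing the constants. By the Stone--Weierstrass theorem, its closure contains every continuous function that agrees on each pair of patches not separated by the algebra. We have just shown that every continuous invariant function of the central $R_{D-1}$-patch has this property.
\end{proof}

\end{document}
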